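# A Square-Root Law for the Number of Agents in Test-Time Risk Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time risk adaptation reuses frozen agents under a reward and a risk announced only at deployment. The guarantee for TRAM, which does this with risk-neutral agents, leaves open how small the loss can be for a given number of agents. We answer this for finite Markov decision processes with discount at least $1/2$, when rewards are linear and risks are Lipschitz in $d\ge2$ expected features, and deployment may begin in any of $m$ states. For mixtures of $n$ Markov agents chosen for the environment, the minimax loss per unit Lipschitz constant is

$$\left(\frac{\min\{n,m\}}{n^2}\right)^{1/(d-1)}$$

up to absolute constants. The library therefore grows as the square root of the number of start states, until it is as large as a net of all tasks. Risk-neutral agents attain this rate. The lower bound covers all Markov agents, however trained, and also greedy composition. If $n<m$, even knowing the risk during training improves the worst-case loss by at most a constant factor. The main tool is a theorem on approximating $m$ convex bodies from one common set of support directions.

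## 1 Introduction

A deployed agent may face a safety requirement that was absent during training. TRAM [1, 2] responds by training several risk-neutral agents and choosing among their actions at test time. For features of norm at most one, Corollary 4.2 of [1] bounds its loss by

$$\frac{2}{1-\gamma}\min_i\|w_T-w_i\|+(4L+K)c. \tag{1}$$

Here $w_T$ and $w_i$ are the target and source reward weights. The risk has weight $c$, Lipschitz constant $L$ and bound $K$.

**Why Existing Bounds Fall Short.** Write $k=d-1$. Making $\min_i\|w_T-w_i\|\le\varepsilon$ for all unit targets takes about $\varepsilon^{-k}$ agents, and the second term of (1) never shrinks. Classical polytope approximation needs only about $\varepsilon^{-k/2}$ agents, but serves a single start state. Different start states can need different agents.

**What Is Needed: The Cost of Sharing a Library.** We show that the worst-case number of agents for accuracy $\varepsilon$ at $m$ start states is

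$$\min\left\{\sqrt m\,\varepsilon^{-k/2},\ \varepsilon^{-k}\right\},$$

up to rescaling $\varepsilon$ by an absolute constant. Our contributions, all in the feature model of Section 3, are the following.

1. **Simultaneous Approximation:** Any $m$ convex bodies in the unit ball can be $\varepsilon$-approximated using $\sqrt m\,(C/\varepsilon)^{k/2}$ common support directions.
2. **A Guarantee for Risk-Neutral Agents:** Mixtures from one such library serve every linear reward and every Lipschitz risk of the features.
3. **A Matching Lower Bound:** No library of Markov agents has a better rate under mixing or greedy composition.
4. **The Value of Knowing the Risk:** For a known quadratic risk, the minimax mixture loss is zero if $n\ge m$ and of order $n^{-1/k}$ if $n<m$.

## 2 Related Works

Successor features and generalized policy improvement (GPI) are due to Barreto et al. [3], who proved the first term of (1). Gimelfarb et al. [4] use risk-aware sources. Several methods grow a library by adding tasks on which it performs poorly [5, 6, 7], and we use the same repair step. Mixing risk-neutral policies to optimize a nonlinear objective is also standard [8, 9]. Our question is how many policies are needed.

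One convex body can be approximated with $O_d(\varepsilon^{-k/2})$ facets or vertices [10, 11]. Directions chosen without seeing the body do not attain this rate [12]. The closest techniques to ours are those of Arya, da Fonseca, Mount and coauthors [13, 14, 15]. For a single body, they pair caps with polar caps and use volume products to count caps of each size. We borrow that idea and the classical packing of Macbeath regions [16]. We turn them into a square-integral estimate that can be summed over many bodies.

Our lower bound uses ball growing, as in metric Ramsey theory [17]. It was suggested by the one-way communication lower bound for comparing two integers [18].

**Table 1:** Agents sufficient for accuracy $\varepsilon$ at $m$ start states. The middle rows follow from the single-body bound.

| Method | Number of agents |
|---|---|
| Net of tasks [1, 3] | $(C/\varepsilon)^{k}$ |
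| One library per start state | $m\,(C/\varepsilon)^{k/2}$ |
| Accuracy $\varepsilon/m$ from a uniformly random start | $(Cm/\varepsilon)^{k/2}$ |
| **This work** | $\sqrt m\,(C/\varepsilon)^{k/2}$ |

For $d\ge3$ and $m=\varepsilon^{-k/2}$, the best earlier row gives $\varepsilon^{-k}$. The correct order is $\varepsilon^{-3k/4}$.

## 3 Problem Formulation

### 3.1 Preliminaries

Norms are Euclidean. The symbols $C,C_1,C_2,\alpha$ denote positive absolute constants, and $C$ may change between occurrences. Throughout, $d\ge2$ and $k=d-1$.

**Markov Decision Process.** An environment is a finite MDP with discount $\gamma\in[1/2,1)$, features $\phi(s,a)\in\mathbb R^d$ of norm at most one, and at most $m$ designated start states. The normalized successor features of a policy are

$$\psi^\pi(s)=(1-\gamma)\,\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t\phi(S_t,A_t)\ \Big|\ S_0=s\Big].$$

We write $\psi^\pi(s,a)$ when the first action is forced to be $a$.

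Let $\mathcal K_s$ be the set of all $\psi^\pi(s)$. It is a polytope in the unit ball, and each of its points is attained by a stationary randomized policy [19].

A policy is **Markov** if its action distribution depends only on the current state and time. A **risk-neutral agent for $w$** is a stationary policy that is optimal at every state for the reward $\langle w,\phi\rangle$.

### 3.2 Test-Time Adaptation Problem

A target is an objective

$$J(\psi)=\frac{\langle w_T,\psi\rangle}{1-\gamma}-c\,\rho(\psi),$$

where $\rho$ is $L$-Lipschitz on the unit ball. Thus $J$ is $\Lambda$-Lipschitz with $\Lambda=\|w_T\|/(1-\gamma)+cL$. A behavior with expected features $\psi$ from start state $s$ has **loss** $\max_{\mathcal K_s}J-J(\psi)$.

As in [1], risk is a function of expected occupancy. We measure it from the actual start state, and require it to depend on occupancy through the features. Examples are:

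- distance to an expert's expected features;
- a barrier truncated before its singularity, if the danger indicator is linear in $\phi$;
- per-step reward variance, if the reward and its square are linear in $\phi$.

The library $\Pi$ may depend on the environment. We consider two ways to use it.

- A **mixture rule** draws one member of $\Pi$ and follows it. The weights may depend on $s$ and $J$.
- A **greedy rule** maximizes $J$ over $\{\psi^\pi(s,a):\pi\in\Pi,\ a\in\mathcal A\}$, or over its convex hull. It draws its first action from a maximizing pair or combination. Afterwards it may behave arbitrarily, even optimally.

For $c=0$, TRAM is GPI and is a greedy rule. Some restriction on rules is needed, since a planner with the full model needs no library.

### 3.3 Limitations of the Existing Guarantee

**L1: Deterministic selection cannot remove the risk term.** Take one state, two actions with features $\pm e_1$, zero reward and $\rho(\psi)=L\|\psi\|$. TRAM outputs a deterministic stationary policy, so it loses $cL$ with every library. An equal mixture of the two actions loses nothing.

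**L2: Task distance ignores the environment.** The bound (1) requires a source near every target, even where many targets share a nearly optimal policy.

**L3: The case for risk-neutral sources is conditional.** It rests on examples in [1] and on an assumed inclusion of occupancy hulls in [2].

## 4 Proposed Approach: A Shared Risk-Neutral Library

### 4.1 Sampling and Repair

Write $h_{\mathcal K}(w)=\max_{z\in\mathcal K}\langle w,z\rangle$. The constant $C_1\ge1$ comes from Lemma A.3.

> **Algorithm 1: Offline library construction**
>
> 1. Draw $N=\lceil\sqrt m\,(C_1/\varepsilon)^{k/2}\rceil$ independent uniform unit vectors. Put a risk-neutral agent for each into $\Pi$.
> 2. While some start state $s$ and unit vector $w$ satisfy $\max_{\pi\in\Pi}\langle w,\psi^\pi(s)\rangle<h_{\mathcal K_s}(w)-\varepsilon$, add a risk-neutral agent for any such $w$.

At test time, choose mixture weights that maximize $J$. This is a convex program when $\rho$ is convex. We bound the number of agents, and make no efficiency claim for the search in Step 2.

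### 4.2 Theoretical Insights

**Theorem 4.1 (Common directions).** *Let $\mathcal K_1,\dots,\mathcal K_m$ be nonempty compact convex subsets of the unit ball of $\mathbb R^d$, and let $0<\varepsilon\le1$. There is a set $U$ of at most $3\sqrt m\,(C_1/\varepsilon)^{k/2}$ unit vectors with the following property. For every $i$ and any maximizers $z_u$ of $\langle u,\cdot\rangle$ on $\mathcal K_i$, each point of $\mathcal K_i$ is within $\varepsilon$ of $\operatorname{conv}\{z_u:u\in U\}$.*

*The same quantity bounds the expected size of the output of Algorithm 1.*

Define

$$\mathcal E(n,m)=\left(\frac{\min\{n,m\}}{n^2}\right)^{1/k}.$$

**Theorem 4.2 (Upper bound).** *For every environment and $n\ge1$, there is a library of at most $n$ risk-neutral agents whose best mixture loses at most $C\Lambda\,\mathcal E(n,m)$, for every start state and target. For $c=0$, GPI with this library satisfies the same bound.*

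*Proof.* See Appendix A for both theorems. □

**Theorem 4.3 (Lower bound).** *For all $n,m\ge1$, $d\ge2$ and $\gamma\in[1/2,1)$, there is an environment with at most $m$ start states and at most $C_2^dm$ states in total, with the following property. For every library of $n$ Markov policies, there are a start state and a unit vector $u$ such that every mixture rule and every greedy rule loses at least*

$$\alpha\Lambda\,\mathcal E(n,m)$$

*on the target $J(\psi)=\Lambda\langle u,\psi\rangle$.*

*Proof.* See Appendix B. □

This target can be split in any proportion between a reward and a linear risk, so both parts of $\Lambda$ are necessary. Theorem 4.3 also shows that Theorem 4.1 is sharp, up to $C_1$, whenever $m\le\varepsilon^{-k}$.

**Corollary 4.4.** *Suppose every state is a start state. Over environments with at most $S$ states, where $S\ge C_2^d$, the minimax loss of mixtures of $n$ Markov agents is $\Theta(\Lambda\,\mathcal E(n,S))$, with absolute constants.*

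*Proof.* Use Theorem 4.2 with $m=S$ and Theorem 4.3 with $m=\lfloor S/C_2^d\rfloor$. Since $d\le2k$, the two rates differ by a factor of at most $2C_2^2$. □

**Theoretical insights.** Each start state requires a certain density of training directions on the sphere. We show that this density has squared $L^2$ norm at most $(C/\varepsilon)^k$. A shared library needs the maximum of $m$ such densities. The integral of that maximum is at most the square root of the sum of their squared norms, which explains $\sqrt m$.

**Implication:** Among Markov agents combined by mixing, risk-neutral training is minimax optimal up to an absolute constant. No hull inclusion is assumed.

### 4.3 When the Risk Is Known During Training

A known linear target needs only one agent, however many start states there are. A known nonlinear risk behaves differently.

**Theorem 4.5 (Known risk).** *Fix zero reward and $\rho(\psi)=\frac L2\|\psi\|^2$.*

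1. *If $n\ge m$, every environment has a library of at most $n$ stationary agents whose best mixture has zero loss at every start state.*
2. *If $n<m$, then for every $d\ge2$ and $\gamma\in[1/2,1)$ there is an environment in which every library of $n$ Markov agents has a start state where all mixture and greedy rules lose at least $\alpha cL\,n^{-1/k}$.*

*Proof.* See Appendix B. □

When $n<m$, the library in Theorem 4.2 is trained on a fixed net of rewards. It already matches this lower bound without using the risk at all.

## 5 Hard Instances

**Setup.** Each hard task corresponds to a point $x\in\mathbb R^k$. The points form clusters, one per start state, and the clusters are grouped at increasing scales. The environment moves from the start state to a state representing one of the groups that contain it. There the agent guesses $x$ and pays a scaled squared error.

**Why each agent serves one task.** Any two tasks share a group in which they demand noticeably different guesses. A Markov agent uses the same distribution of guesses for both, so it can be accurate for at most one of them. Additional exit actions offer a slightly suboptimal outcome. A greedy rule takes an exit whenever no source shows that entering is better.

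### 5.1 Environments with Two Actions

These instances have many actions. For mixtures in fixed dimension, the same rate occurs with two.

**Proposition 5.1.** *Let $d\ge3$ and let $q,\ell\ge2$ be integers. Put $m=q^k$, $n=(q\ell)^k-1$ and $h=\lceil\log_2(q\ell)\rceil$, and suppose $\gamma\ge1-1/(2h)$. There is a two-action environment with $m$ start states and $O(kq\ell h^2)$ other states with the following property. For every library of $n$ Markov agents, some start state and linear target make every mixture lose at least $\alpha d^{-3/2}\Lambda\,\mathcal E(n,m)$.*

*Proof.* See Appendix B. □

**Takeaway:** If $kq\ell h^2\le m$, this MDP has only $O(m)$ state-action pairs. In that range, and for fixed $d$, the square-root law is also sharp in the number of state-action pairs.

## 6 Conclusions

For risks that are Lipschitz in the features, a suitable library and a mixture rule replace both terms of (1) by $C\Lambda\,\mathcal E(n,m)$. No choice of Markov agents improves this rate under mixing or greedy composition. The lower bounds do not cover agents with memory or multi-step planning at test time. With a bounded number of actions, we prove sharpness only in the range of Proposition 5.1.

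## References

[1] Anonymous. Test-time risk adaptation with mixture of agents. Submitted to NeurIPS 2025.

[2] Chehade, M., A. S. Bedi, S. Chakraborty, et al. TRAM: Test-time risk adaptation with mixture of agents. arXiv:2408.08812, 2026 version.

[3] Barreto, A., W. Dabney, R. Munos, et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

[4] Gimelfarb, M., A. Barreto, S. Sanner, et al. Risk-aware transfer in reinforcement learning using successor features. *NeurIPS*, 2021.

[5] Zahavy, T., A. Barreto, D. J. Mankowitz, et al. Discovering a set of policies for the worst case reward. *ICLR*, 2021.

[6] Nemecek, M., R. Parr. Policy caches with successor features. *ICML*, 2021.

[7] Alegre, L. N., A. Bazzan, B. C. da Silva. Optimistic linear support and successor features as a basis for optimal policy transfer. *ICML*, 2022.

[8] Abbeel, P., A. Y. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.

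[9] Zahavy, T., B. O'Donoghue, G. Desjardins, et al. Reward is enough for convex MDPs. *NeurIPS*, 2021.

[10] Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[11] Bronshtein, E. M., L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.

[12] Kamenev, G. K. Optimal non-adaptive approximation of convex bodies by polytopes. arXiv:1810.12098.

[13] Arya, S., G. D. da Fonseca, D. M. Mount. Optimal area-sensitive bounds for polytope approximation. arXiv:2306.15648.

[14] Arya, R., S. Arya, G. D. da Fonseca, D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

[15] Arya, S., G. D. da Fonseca, D. M. Mount. Economical convex coverings and applications. *SODA*, 2023.

[16] Ewald, G., D. G. Larman, C. A. Rogers. The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 1970.

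[17] Bartal, Y., N. Linial, M. Mendel, A. Naor. On metric Ramsey-type phenomena. *Ann. of Math.*, 2005.

[18] Miltersen, P. B., N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.

[19] Puterman, M. L. *Markov Decision Processes*. Wiley, 1994.

[20] Schneider, R. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge, 2014.

[21] Bourgain, J., V. D. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.*, 1987.

[22] Rockafellar, R. T. *Convex Analysis*. Princeton, 1970.

# Appendix

## A Proofs of the Upper Bounds

Let $B$ be the unit ball of $\mathbb R^k$. Normalize volume, including in integrals, so that $|B|=1$. For a convex body $G$, let $G^\circ=\{v:h_G(v)\le1\}$. We use three classical inequalities.

- **Blaschke–Santaló** [20]: $|G||G^\circ|\le1$ if $G$ has centroid $0$.
- **Bourgain–Milman** [21]: $|G||G^\circ|\ge C^{-k}$ if $G=-G$.
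- **Rogers–Shephard** [20]: $|G-G|\le4^k|G|$.

Fix a convex 1-Lipschitz function $f:\mathbb R^k\to\mathbb R$ and $0<\varepsilon\le1$. Put $F(x)=f(x)+\|x\|^2/2$, and define

$$M(x)=\{v:F(x+v)+F(x-v)-2F(x)\le\varepsilon\},$$

$$G(x)=\{p:F(y)\ge F(x)+\langle p,y-x\rangle-\varepsilon\ \text{ for all }y\}.$$

The second difference in the first line lies between $\|v\|^2$ and $2\|v\|+\|v\|^2$. Hence $M(x)$ is a symmetric convex body with $(\varepsilon/3)B\subseteq M(x)\subseteq B$.

The set $G(x)$ is the $\varepsilon$-subdifferential of $F$. It is compact and convex, and has nonempty interior by strong convexity. Its support function is [22, §23]

$$h_{G(x)}(v)=\inf_{t>0}\frac{F(x+tv)-F(x)+\varepsilon}{t}. \tag{2}$$

For $x\in2B$, taking $y=x+p/\|p\|$ in the definition shows that $G(x)\subseteq5B$.

Finally, fix a subgradient $p_x$ of $F$ at $x$ and put $g_x(v)=F(x+v)-F(x)-\langle p_x,v\rangle$. This function is convex and nonnegative, vanishes at $0$, and is at most $\varepsilon$ on $M(x)$.

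**Lemma A.1.** $\displaystyle\int_{2B}|M(x)|^{-2}\,dx\le(C/\varepsilon)^k.$

*Proof.* Both $M$ and $G$ have closed graphs, so the volumes and centroids below are measurable.

**Step 1: Comparing $M$ with $G$.** Write $G=G(x)$, and suppose $h_G(v)+h_G(-v)<\varepsilon$. By (2), there are $t,t'>0$ with

$$\frac{g_x(tv)+\varepsilon}{t}+\frac{g_x(-t'v)+\varepsilon}{t'}<\varepsilon.$$

This forces $t,t'>1$. Convexity then gives $g_x(v)+g_x(-v)<\varepsilon$, so $v\in M(x)$. Taking closures, $\varepsilon(G-G)^\circ\subseteq M(x)$. Bourgain–Milman and Rogers–Shephard give

$$|M(x)|^{-1}\le(C/\varepsilon)^k|G(x)|. \tag{3}$$

**Step 2: Bounding the set of points that share a slope.** Let $\bar p$ be the centroid of $G(x)$. Put $G_0=G(x)-\bar p$ and $G'(x)=\bar p+\frac12G_0$.

For any $p$, define $T(p)=\{y:p\in G(y)\}$. This is the set where $F-\langle p,\cdot\rangle$ is within $\varepsilon$ of its minimum. It therefore has positive finite volume.

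Take $p\in G'(x)$, $y\in T(p)$ and $p'\in G(x)$. Adding the inequalities that define $p\in G(y)$ and $p'\in G(x)$ gives

$$\langle p'-p,\,y-x\rangle\le2\varepsilon.$$

By convexity, $G(x)-p\supseteq\frac12G_0$. Hence $T(p)-x\subseteq4\varepsilon G_0^\circ$. Blaschke–Santaló yields

$$|G(x)|\le\frac{(4\varepsilon)^k}{|T(p)|}\qquad\text{for all }p\in G'(x).$$

**Step 3: Exchanging the integrals.** We have $|G(x)|=2^k|G'(x)|$, and $p\in G'(x)$ implies $x\in T(p)$. Therefore

$$\int_{2B}|G(x)|^2dx=2^k\int_{2B}\int_{G'(x)}|G(x)|\,dp\,dx\le2^k\int_{5B}\int_{T(p)}\frac{(4\varepsilon)^k}{|T(p)|}\,dx\,dp=(40\varepsilon)^k.$$

Combine this with the square of (3). □

**Lemma A.2.** *The ball $B$ has a finite cover by convex bodies $Z\subseteq2B$ such that $\sum_Z|Z|^{-1}\le(C/\varepsilon)^k$ and*

$$f(y')+f(2y-y')-2f(y)\le2\varepsilon\qquad\text{for all }y,y'\in Z. \tag{4}$$

*Proof.* **Step 1: Nearby regions are comparable.** If $u,v\in\frac12M(x)$, then

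$$g_x(u+v)+g_x(u-v)-2g_x(u)\le2\varepsilon.$$

The left side is convex in $v$ and vanishes at $0$, so $v/2\in M(x+u)$. Thus $y\in x+\frac12M(x)$ implies $\frac14M(x)\subseteq M(y)$.

If $y\in x+\frac18M(x)$, it follows that $x\in y+\frac12M(y)$. Applying the implication in both directions gives

$$\tfrac14M(x)\subseteq M(y)\subseteq4M(x). \tag{5}$$

**Step 2: Packing and covering.** Choose a maximal set $X\subseteq B$ for which the sets $x+\frac1{51}M(x)$ are disjoint. It is finite, since these sets lie in $2B$ and contain balls of a fixed radius.

For any $y\in B$, the set $y+\frac1{51}M(y)$ meets one of them. Applying (5) twice at a common point gives $M(y)\subseteq16M(x)$. Hence $y\in x+\frac{17}{51}M(x)$. The sets $Z_x=x+\frac13M(x)$ therefore cover $B$.

**Step 3: Summing reciprocal volumes.** By (5),

$$\int_{x+M(x)/51}|M(y)|^{-2}\,dy\ge(16\cdot51)^{-k}\,|M(x)|^{-1}.$$

Sum over $x\in X$ and apply Lemma A.1.

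**Step 4: Second differences.** Write $y=x+u$ and $y'=x+v$ with $u,v\in\frac13M(x)$. Then $2u-v\in M(x)$. The left side of (4) is at most the same expression for $F$, which equals

$$g_x(v)+g_x(2u-v)-2g_x(u)\le2\varepsilon.\qquad\square$$

**Lemma A.3.** *Let $\mathcal K$ be a nonempty compact convex subset of the unit ball of $\mathbb R^d$, and let $0<\varepsilon\le1$. Let $\sigma$ be the uniform probability measure on the unit sphere. The sphere has a finite cover by cells $W$ such that:*

1. *if $u,w\in W$ and $z$ maximizes $\langle u,\cdot\rangle$ on $\mathcal K$, then $\langle w,z\rangle\ge h_{\mathcal K}(w)-\varepsilon$;*
2. *$\sum_W\sigma(W)^{-1}\le(C_1/\varepsilon)^k$.*

*Proof.* **Step 1: Charts.** Take a $\frac12$-net of the sphere with at most $5^d$ points. Every unit vector has inner product at least $7/8$ with some net point $e$. It is then a positive multiple of $e+y$, for some $y\in e^\perp$ with $\|y\|\le1$.

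For each $e$, apply Lemma A.2 with accuracy $\varepsilon/2$ to $f(y)=h_{\mathcal K}(e+y)$. Map its sets to the sphere by $y\mapsto(e+y)/\|e+y\|$. The images cover the sphere.

**Step 2: Accuracy.** Let $y,y'\in Z$, and let $z$ maximize $\langle e+y,\cdot\rangle$ on $\mathcal K$. By (4),

$$\langle e+y',z\rangle=2f(y)-\langle e+2y-y',z\rangle\ge2f(y)-f(2y-y')\ge f(y')-\varepsilon.$$

Dividing by $\|e+y'\|\ge1$ proves property 1.

**Step 3: Measure.** The chart has Jacobian $(1+\|y\|^2)^{-d/2}\ge5^{-d/2}$ on $2B$. The area of the sphere is at most $2d$ times the Lebesgue volume of $B$. So the image $W$ of $Z$ satisfies $\sigma(W)\ge|Z|/(2d\,5^{d/2})$. Sum over the charts. Since $d\le2k$, all extra factors are at most $C^k$. □

**Proof of Theorem 4.1.**

**Step 1: Sampling.** Take the cells of Lemma A.3 for all $m$ bodies, and draw $N$ independent uniform directions. The expected number of cells containing none of them is at most

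$$\sum_We^{-N\sigma(W)}\le\sum_W\frac1{N\sigma(W)}\le\frac{m(C_1/\varepsilon)^k}{N}.$$

**Step 2: Repair.** Add one direction from each missed cell. With $N$ as in Algorithm 1, the expected total is at most $3\sqrt m(C_1/\varepsilon)^{k/2}$. Fix an outcome $U$ of at most that size.

Every cell meets $U$. By property 1, the support functions of $\mathcal K_i$ and $\operatorname{conv}\{z_u\}$ differ by at most $\varepsilon$ on the sphere. This is equivalent to the claimed distance bound.

**Step 3: The algorithm.** Suppose $(s,w)$ triggers a repair. By property 1, a cell of $\mathcal K_s$ containing $w$ has no earlier training direction. After the repair it has one. So the number of repairs is at most the number of cells missed by the sample. □

**Proof of Theorem 4.2.** A risk-neutral agent for $u$ supplies a maximizer of $\langle u,\cdot\rangle$ on every $\mathcal K_s$. Mixtures attain the convex hull of these points. Since $J$ is $\Lambda$-Lipschitz, it suffices to approximate $\mathcal K_s$ within $C\mathcal E(n,m)$ for each start state.

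If $m\le n$, apply Theorem 4.1 with $\varepsilon=9C_1(m/n^2)^{1/k}$. It uses at most $3^{1-k}n\le n$ directions. If this $\varepsilon$ exceeds one, any single agent gives distance at most $2\le2\varepsilon$.

If $m>n$, train on a net of the sphere with at most $n$ points and radius $\eta\le Cn^{-1/k}$. A maximizer for $u$ is $2\eta$-optimal for every $w$ with $\|w-u\|\le\eta$. The distance is thus at most $2\eta$.

For $c=0$, some single agent is a best mixture. GPI is at least as good as every source at every state [3]. □

## B Proofs of the Lower Bounds

**Lemma B.1.** *Let $k,m,\ell\ge1$ be integers. Put*

$$\tau=\frac{m^{-1/k}}{10},\quad t=\lceil\log_8(1/\tau)\rceil,\quad D_j=5\cdot8^j\tau,\quad \mu_j=2^{-j-2},\quad \Delta=\frac{\tau\,\ell^{-2/k}}{1280}.$$

*There are a set $X\subseteq B$ of $m\ell$ points and partitions $\mathcal P_0,\dots,\mathcal P_t$ of $X$ such that:*

1. *$\mathcal P_0$ consists of $m$ clusters, each with $\ell$ points and diameter at most $\tau/2$;*
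2. *every part of $\mathcal P_j$ is a union of clusters and has diameter at most $D_j$;*
3. *the partitions have at most $C^km$ parts in total;*
4. *any distinct $x,x'\in X$ share a part of some $\mathcal P_j$ for which $\mu_j\|x-x'\|^2/D_j\ge\Delta$.*

*Proof.* **Step 1: Initial packing.** Take a maximal $\tau$-separated set $Y\subseteq\frac12B$. By volume, it has at least $(2\tau)^{-k}=5^km$ points.

**Step 2: Ball growing.** For $j=1,\dots,t-1$ in turn, put $R=8^j\tau<1$ and process the surviving points as follows. All counts refer to points not yet processed at this level.

Choose an unprocessed point $z$ whose ball of radius $R$ contains the most points. The points within $2R$ of $z$ are covered by at most $5^k$ balls of radius $R$ centered at unprocessed points. So doubling the radius multiplies the count by at most $5^k$.

Divide $[R,2R]$ into $2^j$ intervals of length $4^j\tau$. Across one of them, the count grows by a factor of at most $5^{k/2^j}$. Make the points in the inner ball a part, and discard those in the shell. Repeat until no unprocessed points remain.

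The resulting parts have diameter at most $4R$, and different parts are at least $4^j\tau$ apart. Their centers are $R$-separated, so there are at most $(2/R)^k=20^km\,8^{-jk}$ parts. At least a fraction $5^{-k/2^j}$ of the points survives this level.

**Step 3: Clusters.** At least a fraction $5^{-k}$ survives all levels. Keep exactly $m$ survivors and restrict the partitions to them. Use singletons at level $0$ and a single part at level $t$.

Replace each survivor by $\ell$ points within distance $\tau/4$ of it, pairwise at least $(\tau/4)\ell^{-1/k}$ apart. Such points exist by volume. Properties 1–3 follow. For $j<t$, points in different parts of $\mathcal P_j$ are at least $4^j\tau/2$ apart.

**Step 4: Separation.** If $x,x'$ lie in one cluster, then $\mu_0\|x-x'\|^2/D_0\ge\tau\ell^{-2/k}/320\ge\Delta$.

Otherwise, let $j\ge1$ be the first level at which they share a part. They lie in different parts at level $j-1$, so

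$$\frac{\mu_j\|x-x'\|^2}{D_j}\ge\frac{2^{-j-2}\,(4^{j-1}\tau/2)^2}{5\cdot8^j\tau}=\frac{\tau}{1280}\ge\Delta.\qquad\square$$

**Proof of Theorem 4.3.** Replace $m$ by $\min\{m,n+1\}$, which leaves $\mathcal E(n,m)$ unchanged. Apply Lemma B.1 with $\ell=\lceil(n+1)/m\rceil\le4n/m$. Then $X$ has more than $n$ points, and

$$\Delta\ge\frac{(m/n^2)^{1/k}}{16\cdot12800}\ge\frac{\mathcal E(n,m)}{16\cdot12800}. \tag{6}$$

Put $\delta=\Delta/144$ and $u_x=(x,1)/\|(x,1)\|$. The action sets below depend on the state. They can be made equal by duplicating actions.

**Step 1: Terminal states.** For each vector in a $\frac12$-net of the unit sphere, create an absorbing state with that feature. At most $5^d$ are needed. Their convex hull contains the ball of radius $7/8$. So every vector in that ball is the mean feature of a lottery over terminal states.

**Step 2: Guessing states.** For each level $j$ and part $A\in\mathcal P_j$, create an absorbing state $(j,A)$ with action set $A$. Fix $z_A\in A$, and give action $a$ the feature

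$$\phi_{j,A}(a)=\frac{\big(2(a-z_A),\ \|z_A\|^2-\|a\|^2\big)}{6D_j}.$$

Its norm is at most $\sqrt8/6<1/2$. For $x,a\in A$, expanding gives

$$\big\langle(x,1),\ \phi_{j,A}(x)-\phi_{j,A}(a)\big\rangle=\frac{\|x-a\|^2}{6D_j}. \tag{7}$$

Write $A_j(x)$ for the part of $\mathcal P_j$ containing $x$.

**Step 3: Start states.** Create one start state $s$ per cluster, with zero features. Fix a vector $b_s$ of norm at most $3/8$. For this theorem $b_s=0$ will do.

The action *enter* moves, with probability $\mu_j$, to the level-$j$ guessing state containing the cluster. With the remaining probability $\nu\ge1/2$, it runs a terminal lottery with mean $b_s/\nu$.

For $x$ in the cluster, put

$$\theta_x=b_s+\sum_j\mu_j\,\phi_{j,A_j(x)}(x).$$

The sum has norm at most $1/4$. Entering and always guessing $x$ attains $\gamma\theta_x$, so $\gamma\theta_x\in\mathcal K_s$.

For each $x$ in the cluster, add an action $\mathrm{exit}_x$. It runs a terminal lottery with mean $\theta_x-(\delta/\gamma)u_x$, whose norm is below $7/8$. Under every continuation, this action has successor features $\gamma\theta_x-\delta u_x$.

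The environment has at most $C_2^dm$ states.

**Step 4: Each agent serves at most one point.** Fix a Markov policy $\pi$. At a guessing state, its discounted action distribution is

$$\bar\pi_{j,A}=(1-\gamma)\sum_{i\ge1}\gamma^{i-1}\pi_i(\cdot\mid(j,A)).$$

This does not depend on the start state. For $x$ in the cluster of $s$, equation (7) gives

$$e_\pi(x):=\langle u_x,\ \gamma\theta_x-\psi^\pi(s,\mathrm{enter})\rangle\ \ge\ \frac1{18}\sum_j\frac{\mu_j}{D_j}\,\mathbb E_{a\sim\bar\pi_{j,A_j(x)}}\|x-a\|^2.$$

Here we used $\gamma\ge1/2$ and $\|(x,1)\|\le\sqrt2$.

For distinct $x,x'$, take the shared part supplied by Lemma B.1. Every $a$ satisfies $\|x-a\|^2+\|x'-a\|^2\ge\|x-x'\|^2/2$. Hence

$$e_\pi(x)+e_\pi(x')\ge\Delta/36=4\delta.$$

So each policy has $e_\pi(x)<2\delta$ for at most one $x$. Since $X$ has more than $n$ points, some $x$ satisfies $e_\pi(x)\ge2\delta$ for every $\pi\in\Pi$. Fix this $x$ and its start state $s$.

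**Step 5: Both kinds of rule lose.** Call $\langle u_x,\gamma\theta_x-\psi\rangle$ the *shortfall* of $\psi$.

- Entering and following any source has shortfall at least $2\delta$.
- The action $\mathrm{exit}_x$ has shortfall exactly $\delta$.
- Any $\mathrm{exit}_{x'}$ at $s$ has shortfall at least $\delta\langle u_x,u_{x'}\rangle\ge\delta/2$. This follows from (7) and $\|u_x-u_{x'}\|\le\|x-x'\|\le\tau/2$.

The features of a mixture of sources are a convex combination of these possibilities, so its shortfall is at least $\delta/2$. A greedy rule for $J=\Lambda\langle u_x,\cdot\rangle$ puts no weight on entering, because $\mathrm{exit}_x$ scores strictly higher. It too has shortfall at least $\delta/2$.

Both lose at least $\Lambda\delta/2$. Equation (6) completes the proof. □

**Proof of Theorem 4.5.** If $n\ge m$, include for each start state a stationary randomized policy that maximizes $J$ on $\mathcal K_s$.

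If $n<m$, use the preceding environment with $n+1$ start states and $\ell=1$. Each start state $s$ now has a single point $x$. Choose

$$b_s=-\tfrac18u_x-\sum_j\mu_j\phi_{j,A_j(x)}(x).$$

Then $\|b_s\|\le3/8$ and $\theta_x=-u_x/8$, so norm $\gamma/8$ is attainable. A vector with shortfall $e$ satisfies

$$\|\psi\|\ge-\langle u_x,\psi\rangle=\gamma/8+e.$$

Take the point $x$ from Step 4. The only exit has norm exactly $\gamma/8+\delta$. Any combination of the vectors $\psi^\pi(s,a)$ with positive weight on entering has shortfall above $\delta$, and hence larger norm.

Thus every mixture has norm at least $\gamma/8+\delta$, and every greedy rule exits. The loss is at least

$$\frac{cL}{2}\Big[(\gamma/8+\delta)^2-(\gamma/8)^2\Big]\ge\frac{cL\delta}{16}.$$

By (6), this is at least $\alpha cL\,n^{-1/k}$. □

**Proof of Proposition 5.1.**

**Step 1: One coordinate.** Apply Lemma B.1 in dimension one with $q$ clusters of $\ell$ points. Then $\Delta=1/(12800\,q\ell^2)$, and there are $O(h)$ levels.

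Replace each guessing state $(j,A)$ by a deterministic decision tree with at most two children per node and one leaf at depth $h$ for each $a\in A$. Internal nodes have zero features. Leaf $a$ is absorbing with feature $\phi_{j,A}(a)\in\mathbb R^2$. Together the trees have $O(q\ell h^2)$ states.

**Step 2: The product.** Make $k$ copies, placing the features of copy $i$ in coordinates $i$ and $d$. Create a start state with zero features for each $k$-tuple of clusters.

Both actions at a start state do the following. Choose $i$ uniformly. With probability $\mu_j$, move to the root of the level-$j$ tree in copy $i$ that contains the $i$th cluster. With the remaining probability, move to an absorbing state with zero features.

**Step 3: Counting.** Every root is reached at time one. So a Markov policy induces a leaf distribution in each tree that does not depend on the start state.

For $x\in X^k$, consider the start state given by its clusters, and compare with the policy that guesses $x_i$ throughout copy $i$. By (7), the shortfall in direction $u_x$ is

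$$\frac{\gamma^{h+1}}{k\,\|(x,1)\|}\sum_{i=1}^k\sum_j\frac{\mu_j}{6D_j}\,\mathbb E\,|x_i-a|^2,$$

where $a$ is the leaf chosen in tree $(j,A_j(x_i))$ of copy $i$.

We have $\gamma^{h+1}\ge1/4$ and $\|(x,1)\|\le\sqrt d$. Distinct points of $X^k$ differ in some coordinate. By property 4 of Lemma B.1, their shortfalls sum to at least $\Delta/(48d^{3/2})$.

There are $n+1$ points in $X^k$. So at one of them every source, and hence every mixture, has shortfall at least $\Delta/(96d^{3/2})$. Since $\mathcal E(n,m)\le4/(q\ell^2)$, the claim follows. □
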